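\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\br}{\mathbf r}
\newcommand{\bd}{\mathbf d}
\newcommand{\cT}{\mathcal T}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Compressive inverse scattering on the Ewald disc]{Compressive Inverse Scattering on the Whole Ewald Disc: the Sharp Exponent $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fannjiang showed that $s$ Born point scatterers in the plane are stably determined by nearly $s$ single-input-single-output (SISO) measurements, provided that they lie on a lattice matched to the bandwidth. This hypothesis is removed here, and the cost of removing it is found up to logarithms.

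With no lattice and no separation, about $s^{4/3}$ random SISO measurements form a restricted isometry relative to the complete scattering data. They are therefore as stable, up to an absolute constant, as measurements at all angles and all frequencies in the band.

The exponent $4/3$ is optimal. Every smaller design, up to a logarithmic factor, leaves some cluster of $s$ scatterers invisible to relative precision $\exp(-s^{1/3})$. If a small fraction $\tau$ of the resolution is given up, the optimal count becomes $s\min\{\tau^{-1/2},s^{1/3}\}$, again up to logarithms.
\end{abstract}

\maketitle

\section{Introduction}

Let a plane wave of frequency $\omega$ and direction $\bd$ illuminate a weak inhomogeneity $\nu$ in the plane. In the Born approximation, the amplitude scattered into the direction $\hat\br$ is
\[
A(\hat\br,\bd,\omega)=\frac{\omega^2}{4\pi}\int e^{i\omega(\bd-\hat\br)\cdot\br}\,d\nu(\br).
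\]
The \emph{complete data} in the band $\omega\le\Omega$ are thus the Fourier transform of $\nu$ on the Ewald disc of radius $2\Omega$. A SISO measurement reads one value of this transform.

Fannjiang \cite[Theorem 1]{F} considers $s$ scatterers on an $m$-point square lattice whose spacing $\ell$ satisfies
\begin{equation}\label{nyq}
\Omega\ell=\pi/\sqrt2 .
\end{equation}
He proves that $n$ random SISO measurements have the restricted isometry property (RIP) with probability $1-\alpha$ when $n/\ln n\ge Cs\ln^2s\,\ln m\,\ln(1/\alpha)$. For such targets a few measurements are as good as the complete data. We ask how many are needed for the same conclusion when \eqref{nyq} is dropped, so that the lattice may be arbitrarily fine or absent.

On the matched lattice, later work has reduced the logarithmic factors \cite{HR,BDJR,BIK}. Off the lattice, the guarantees in \cite{TBSR,PKP,APS} require the points to be separated. Signals without separation have been studied in one dimension since \cite{CKPS}. There the sample count of randomized interpolation algorithms has been lowered to about $s^4$ \cite{SSWZ} and then to about $s^2$; see \cite{CCSW,Z}.

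In the plane the curved rim of the Ewald disc creates a new obstruction. Theorems \ref{main} and \ref{lower} show that the answer is $s^{4/3}$, up to logarithms. We know of no earlier proof of either bound. The upper bound comes from an induction on the number of scatterers, and the lower bound from an explicit cluster. The much easier case of a polygonal window is included because it links the result to \cite{F}. As in that paper, multiple scattering is neglected.

Section \ref{sec:point} states the results. Section \ref{sec:exp} collects facts on exponential sums, and Section \ref{sec:rim} proves the main estimate near the rim. The sampling scheme is built and analyzed in Section \ref{sec:scheme}, and the invisible clusters in Section \ref{sec:cluster}. Section \ref{sec:con} discusses what remains open. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

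\section{Point scatterers}\label{sec:point}

A \emph{target} is a finite complex measure $\nu$ on $[0,L]^2$. The number $m=(2+\Omega L)^2$ counts the resolution cells, up to a constant. We write $\|\nu\|_1$ for the total variation, and $e_s(\nu)$ for the total variation left after the $s$ largest atoms are removed. Put
\[
f_\nu(\xi)=\int e^{2i\Omega\,\xi\cdot\br}\,d\nu(\br),\qquad \xi\in B=\{|\xi|\le1\}.
\]
Then $4\pi\omega^{-2}A=f_\nu(\xi)$ whenever $\omega(\bd-\hat\br)=2\Omega\xi$. Either of the following schemes from \cite{F} measures $f_\nu$ at a prescribed point $\xi=\rho(\cos\phi,\sin\phi)$, $0<\rho\le1$.

\medskip
\noindent{\bf Scheme I} (back-scattering). Take $\bd=-\hat\br=(\cos\phi,\sin\phi)$ and $\omega=\Omega\rho$.

\medskip
\noindent{\bf Scheme II} (one frequency). Take $\omega=\Omega$, incident angle $\phi+\arccos\rho$ and sampling angle $\phi+\pi-\arccos\rho$.

\medskip
Given $\xi_1,\dots,\xi_n$, let $\Phi\nu=(f_\nu(\xi_l))_{l\le n}$. For a window $K\subset B$ set
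\[
\|f\|_K^2=\frac1{|K|}\int_K|f|^2,\qquad \|\nu\|_K=\|f_\nu\|_K .
\]
Thus $\|\nu\|_B$ is the root mean square of the complete data. By Plancherel's theorem it is proportional to the $L^2$ norm of the diffraction-limited image of $\nu$.

\begin{theorem}\label{main}
Let $K=B$ and $\kappa=s^{1/3}$. Alternatively, let $K\subset B$ be a convex polygon with $\kappa$ sides. Let $0<\delta\le1/2$, $0<\alpha<1$ and
\begin{equation}\label{count}
n\ge C\delta^{-3}\,\kappa s\,\ln^C(es)\,\ln(\kappa m/\alpha).
\end{equation}
Section \ref{sec:scheme} defines independent random points $\xi_l\in K$ and weights $0<w_l\le3/n$ such that, with probability at least $1-\alpha$, all targets satisfy
\begin{equation}\label{rip}
\Big|\sum_{l=1}^nw_l|f_\nu(\xi_l)|^2-\|\nu\|_K^2\Big|
\le\delta\Big(\|\nu\|_K^2+\frac{e_{2s}(\nu)^2}{s}\Big).
\end{equation}
On this event, if $Y=\Phi\nu+E$ with $\|E\|_2\le\ep$, then every target $\hat\nu$ with $\|Y-\Phi\hat\nu\|_2\le\ep$ satisfies
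\begin{equation}\label{err}
\|\hat\nu-\nu\|_K\le\frac{e_s(\nu)+e_s(\hat\nu)}{\sqrt s}+\frac{5\ep}{\sqrt n}.
\end{equation}
\end{theorem}

In particular, if $\nu$ has $s$ atoms, every $s$-point fit to the data has error at most $5\ep/\sqrt n$. For $\ep=0$ the fit equals $\nu$, because $f_{\hat\nu-\nu}$ is analytic. A convex method of reconstruction is given in Remark \ref{convex}.

\begin{theorem}\label{lower}
Let $s\ge C$ and $0\le\tau\le1/49$. Let $\xi_1,\dots,\xi_n\in B$ be arbitrary, with
\[
n\le c\,s\min\{\tau^{-1/2},s^{1/3}\}/\ln^2s .
\]
Then every nonempty open subset of $[0,L]^2$ supports a target $\nu\ne0$ with at most $s$ atoms such that
\[
\max_l|f_\nu(\xi_l)|\le e^{-s^{1/3}}\|\nu\|_{(1-\tau)B}.
\]
\end{theorem}

No method can tell this target from zero once the noise exceeds that level. The case $\tau=0$ shows that the factor $s^{4/3}$ in \eqref{count} is optimal up to logarithms. For $\tau>0$, the disc $(1-\tau)B$ lies in a regular polygon inscribed in $B$ with $O(\tau^{-1/2})$ sides. So the two theorems match over the whole range of $\tau$.

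\begin{remark}
Take $K=[-2^{-1/2},2^{-1/2}]^2$ and assume \eqref{nyq}. A lattice target with strength vector $X$ then has $\|\nu\|_K=\|X\|_2$, and \eqref{rip} is the usual RIP for the row-weighted matrix. For $\delta<\sqrt2-1$, the theorem of \cite{Ca} gives the Basis Pursuit error bound of \cite[Theorem 1]{F}. That theorem is thus recovered, apart from the weights and the power of $\ln s$.
\end{remark}

\begin{remark}
Now let the spacing be arbitrary, and take $K=B$. Let $\mu_*$ be the minimum of $\|\nu\|_B/\|X\|_2$ over nonzero $2s$-sparse lattice targets, and put $\ep_0=\ep/\sqrt n$. For $s$-sparse $X$ and $\hat X$, \eqref{err} gives
\[
\|\hat X-X\|_2\le5\ep_0/\mu_* .
\]
No method using the \emph{complete} data, with noise of root mean square $\ep_0$, has worst-case error below $\ep_0/\mu_*$. Indeed, scale a minimizer so that $\|\nu\|_B=2\ep_0$, write it as a difference of two $s$-sparse targets, and present the mean of their data. Hence, for every value of $\Omega\ell$, compression costs at most a factor $5$ in accuracy.
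\end{remark}

\section{Exponential sums}\label{sec:exp}

Let $\cT_s$ be the set of sums of at most $s$ exponentials $e^{i\lambda\cdot x}$ with real frequencies and complex coefficients, in one or two variables. The letter $V$ always denotes the span of finitely many such exponentials. We use the following consequences of Theorems 2.3, 3.1 and 9.1 of Erd\'elyi \cite{E}.

\begin{proposition}\label{erd}
Let $g\in\cT_s$ be univariate, and let $\|g\|$ be its norm in $L^2[0,1]$. Then
\begin{gather}
\sup_{[0,1]}|g|\le Cs\|g\|,\qquad
\sup_{[0,1]}|g'|\le Cs^4(1+\max_j|\lambda_j|)\|g\|,\label{nik}\\
\int_0^\infty|g(x)|^2e^{-9sx}\,dx\le C\|g\|^2.\label{range}
\end{gather}
\end{proposition}

The one-dimensional growth rate in the next lemma is due to Zhang \cite{Z}. We include a proof.

\begin{lemma}\label{growth}
For bivariate $f\in\cT_s$ and $x\in\mathbb R^2$,
\[
|f(x)|\le Cs^3\exp\big(6s\sqrt{(|x|-1)_+}\big)\|f\|_B .
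\]
\end{lemma}

\begin{proof}
For univariate $g=\sum c_je^{i\lambda_jx}\in\cT_s$, put
\[
R(z)=\sum_j\frac{c_j}{z-i\lambda_j},\qquad
b(z)=\prod_j\frac{z-i\lambda_j}{z-9s-i\lambda_j}.
\]
Then $R$ is the Laplace transform of $g1_{x>0}$ for $\Re z>0$, and of $-g1_{x<0}$ for $\Re z<0$. The product $Rb$ lies in the Hardy space $H^2$ of $\{\Re z<9s/2\}$. We have $|b|=1$ on the boundary line, and $|b|\ge e^{-9s^2/y}$ on $\Re z=-y<0$. Plancherel's theorem and \eqref{range} give
\[
\int_{-\infty}^0|g|^2e^{2yx}dx\le Ce^{18s^2/y}\|g\|^2.
\]
For $t>0$ choose $y=3s/\sqrt t$ and apply \eqref{nik} on $[-t,1]$. This yields $|g(-t)|\le Cse^{6s\sqrt t}\|g\|$.

Every point of $B$ lies in an inscribed square, so two applications of \eqref{nik} give $\sup_B|f|\le Cs^2\|f\|_B$. Now apply the univariate bound along each radius.
\end{proof}

Let $\|f\|_{A(Q)}$ be the infimum of $\|\mu\|_1$ over measures with $f(x)=\int e^{i\lambda\cdot x}d\mu(\lambda)$ on $Q$. The next lemma adapts the averaged reproducing filters of Ostrovskii \cite{O}, which go back to Juditsky and Nemirovski.

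\begin{lemma}\label{wiener}
Let $(\varphi_j)$ be an orthonormal basis of $V$ for a Hilbert norm $\|\cdot\|$, and let $Q$ be a parallelogram. For $f\in V$,
\[
|Q|\,\|f\|_{A(Q)}^2\le4\Big(\sum_j\int_Q|\varphi_j|^2\Big)\sup_{t\in Q-Q}\|f(\cdot+t)\|^2 .
\]
\end{lemma}

\begin{proof}
Write $f(y+t)=\sum_jc_j(t)\varphi_j(y)$, so that $\sum_j|c_j(t)|^2=\|f(\cdot+t)\|^2$. For $x\in Q$, put $t=x-y$ and average over $y\in Q$:
\[
f(x)=|Q|^{-1}\sum_j(c_j1_{Q-Q})*(\varphi_j1_Q)(x).
\]
The $A$-norm of a convolution is at most the product of the two $L^2$ norms. Finish with Cauchy--Schwarz and $|Q-Q|=4|Q|$.
\end{proof}

We next split a sum into sums with fewer terms. Decay of a filter is not enough for this, since the coefficients of a cluster can be arbitrarily large compared with its norm.

Fix an integer $p$ and numbers $T_1,T_2>0$. For $\gamma$ in the lattice $(2\pi T_1/p)\mathbb Z\times(2\pi T_2/p)\mathbb Z$, define
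\[
R_jf(x)=T_j\int_0^{1/T_j}e^{-i\gamma_jt}f(x+t\mathbf e_j)\,dt,\qquad H_\gamma=R_1^pR_2^p .
\]
Then $H_\gamma f(x)=\int f(x+t)\chi(t)e^{-i\gamma\cdot t}dt$, where $\chi\le T_1T_2$ is a probability density on $\Sigma=[0,p/T_1]\times[0,p/T_2]$. By Parseval and Cauchy--Schwarz,
\begin{equation}\label{pars}
\sum_\gamma|H_\gamma f(x)|^2=|\Sigma|\int|f(x+t)|^2\chi(t)^2dt,\qquad |\Sigma|\int\chi^2\ge1 .
\end{equation}
Let $V_\gamma$ be spanned by the exponentials of $V$ with $|\lambda_j-\gamma_j|\le20T_j$ for $j=1,2$. If $\dim V=s$, then for an absolute constant $C_1\ge1$,
\begin{equation}\label{overlap}
\sum_\gamma\dim V_\gamma\le C_1p^2s .
\end{equation}

\begin{lemma}\label{split}
Let $\dim V=s$, and let $V$ carry a Hilbert norm with
\begin{equation}\label{shift}
\|f(\cdot+t)\|\le e^{a(t_1+|t_2|)}\|f\|\qquad(t_1\ge0,\ t_2\in\mathbb R).
\end{equation}
Suppose $p\ge1+\log_2s$ and $T_1,T_2\ge pa$. Then $V$ has a subspace $V^\circ$ of codimension at most $Cp^3sa/T_1$ such that
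\[
\sum_\gamma\dist(H_\gamma f,V_\gamma)^2\le Cp^2s\,4^{-p}\|f\|^2\qquad(f\in V^\circ).
\]
\end{lemma}

\begin{proof}
Let $V'=V'(\gamma_2)$ be spanned by the exponentials with $|\lambda_2-\gamma_2|\le20T_2$, and let $\Pi$ be the orthogonal projection onto it. The spaces $V_\gamma\subset V'\subset V$ are translation invariant, and \eqref{shift} passes to their quotients.

\emph{Step 1: the quotient $V/V'$.} Here translation by $t\mathbf e_2$ is $e^{itG}$, and \eqref{shift} gives $\|G-G^*\|\le2a$. In a Schur basis $G=D+U$, where $D$ is real diagonal and $U$ is the strictly upper triangular part of $G-G^*$. By dyadic subdivision, $U$ is a sum of at most $\lceil\log_2s\rceil$ matrices, each a direct sum of submatrices of $G-G^*$. Hence $\|U\|\le2ap\le2T_2$.

Let $d>20T_2$ be the distance from $\gamma_2$ to the spectrum of $D$. Then $\|(G-\gamma_2)^{-1}\|\le2/d$. Integrating the exponential shows that $\|R_2\|\le2(1+e)T_2/d\le1/2$ on the quotient. Therefore
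\[
\|(1-\Pi)R_2^pf\|^2\le C4^{-p}\|f\|^2\sum_{\lambda:\,|\lambda_2-\gamma_2|>20T_2}\frac{T_2^2}{(\lambda_2-\gamma_2)^2}.
\]
On summing over $\gamma_2$, each $\lambda$ contributes at most $Cp$ to the last sum. Parseval's identity and \eqref{shift} also give $\sum_{\gamma_1}\|R_1^pg\|^2\le e^2p\|g\|^2$ for $g\in V$. Thus
\begin{equation}\label{step1}
\sum_\gamma\|R_1^p(1-\Pi)R_2^pf\|^2\le Cp^2s\,4^{-p}\|f\|^2 .
\end{equation}

\emph{Step 2: the quotient $V'/V_\gamma$.} Write $T=T_1$, and let $R$ be the operator induced by $R_1$. Let $y_j$ list the numbers $\lambda_1-\gamma_1$ for the exponentials in $V'$ but not in $V_\gamma$. Put $\beta_\gamma=\sum_jT^2/y_j^2$. Since $|y_j|>20T$, we have $\sum_\gamma\beta_\gamma\le Cp^2s$. The eigenvalues of $R$ are $z_j=T\int_0^{1/T}e^{iy_jt}dt$, and $|z_j|\le2T/|y_j|\le1/10$.

Translation by $t\mathbf e_1$, multiplied by $e^{-at}$, is a continuous contraction semigroup. By Sz.-Nagy's theorem \cite{SF}, it is the compression of a unitary group. Bound $\|R\varphi\|$ by the corresponding integral of that group, expand the square, and sum over an orthonormal basis. The traces that appear are sums of eigenvalues, so
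\[
\|R\|_{HS}^2\le\sum_jT^2\int_0^{1/T}\!\!\int_0^{1/T}e^{a(t+t')-a|t-t'|}e^{iy_j(t-t')}dt\,dt'.
\]
The first exponential equals $1+\int_0^{\min(t,t')}2ae^{2ar}dr$. Hence
\begin{align*}
\|R\|_{HS}^2&\le\sum_j|z_j|^2+\sum_j\int_0^{1/T}2ae^{2ar}\Big|T\int_r^{1/T}e^{iy_jt}dt\Big|^2dr\\
&\le\sum_j|z_j|^2+C\frac aT\beta_\gamma .
\end{align*}
In particular $\|R\|^2\le C\beta_\gamma$. Moreover, the strictly triangular part of a Schur form of $R$ has squared Hilbert--Schmidt norm at most $Ca\beta_\gamma/T$. Split off its singular values above $1/4$. This gives $R=R'+R''$ with $\|R'\|\le1/2$ and $\operatorname{rank}R''\le Ca\beta_\gamma/T$. Consequently $R^{p-1}-(R')^{p-1}$ has rank at most $Cpa\beta_\gamma/T$.

Let $V^\circ$ consist of those $f$ for which this operator annihilates the class of $\Pi R_2^pf$, for every $\gamma$. Its codimension is at most $Cp^3sa/T$. For $f\in V^\circ$, since $\|R_2^pf\|\le e\|f\|$,
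\[
\dist(R_1^p\Pi R_2^pf,V_\gamma)^2\le C\beta_\gamma4^{-p}\|f\|^2 .
\]
Sum over $\gamma$ and combine with \eqref{step1}.
\end{proof}

\section{The rim of the Ewald disc}\label{sec:rim}

We now bound the number of degrees of freedom that $s$ scatterers can concentrate in an $h\times\sqrt h$ box at depth about $h$ below the rim. Here $0<h\le h_0$, where $h_0\le1/16$ is a small absolute constant.

Use coordinates $(u,v)$, with $u$ pointing inward. Put
\[
I=\lceil\log_2(1/h)\rceil,\qquad \Delta=[-h/8,h/8]\times[-\sqrt h/16,\sqrt h/16].
\]
For $0\le i\le I$ define a box, a tube and a parabolic region by
\begin{gather*}
Q_i=(h,0)+(1+i/I)\Delta,\qquad Z_i=\big([h,\tfrac18]\times\{0\}\big)+(4-i/I)\Delta,\\
P_i=\{0\le u\le\varrho_i,\ v^2\le\varrho_iu\},\qquad\varrho_i=(2-i/I)/4 .
\end{gather*}
Then $Q_i\subset Z_i\subset P_i$. Set
\[
\|f\|_{(i)}^2=\int_{Z_i}|f|^2+h^{10i+1}\int_{P_i}|f|^2,\qquad
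\tr_i(V)=\sum_j\int_{Q_i}|\varphi_j|^2,
\]
where $(\varphi_j)$ is any $\|\cdot\|_{(i)}$-orthonormal basis of $V$. Each summand is at most $1$.

\begin{proposition}\label{trace}
If $\dim V=s$, then $\tr_0(V)\le CI^C(s\sqrt h)^{3/2}$.
\end{proposition}

\begin{proof}
Write $k=s\sqrt h$. If $s>h^{-3/2}$, then $\tr_0(V)\le s\le k^{3/2}$. For the remaining range we prove, by descending induction on $i$, that
\begin{equation}\label{ind}
\tr_i(V)\le C_*k^{3/2}\quad\text{whenever}\quad s\le2^{-i}h^{-3/2},
\end{equation}
with $C_*=CI^C$ independent of $i$.

\emph{Step 1: the case $k\le1$.} This includes $i=I$. Write $Z_i=[u_0,u_1]\times\mathcal J$, and note that $u_1-u_0\ge1/16$ and $Q_i\subset[u_0,u_0+h]\times\mathcal J$. Give $V$ the $L^2$ norm with weight $e^{-144s(u-u_0)}$ on $(u_0,\infty)\times\mathcal J$. By \eqref{range} this norm is at most $C\|\cdot\|_{(i)}$. So it suffices to bound the trace using an orthonormal basis for the new norm.

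The total weighted mass of that basis in $\{u>u_0+h\}$ is the squared Hilbert--Schmidt norm of $f\mapsto e^{-72sh}f(\cdot+h\mathbf e_1)$. All eigenvalues of this map have modulus $e^{-72sh}$, so the mass is at least $se^{-144sh}$. At most $144s^2h$ is left in $\{u\le u_0+h\}$, where the weight is bounded below. Hence $\tr_i(V)\le Ck^2\le Ck^{3/2}$.

From now on $i<I$ and $h^{-1/2}<s\le2^{-i}h^{-3/2}$.

\emph{Step 2: a norm adapted to translations.} With $\varrho=\varrho_{i+1}$ and $a=400Is$, put
\[
D(u,v)=(u-\varrho)_++(|v|-\sqrt{\varrho u})_+,\qquad
\|f\|_W^2=\int_{u>0}|f|^2e^{-2aD}.
\]
The function $D$ vanishes on $P_{i+1}$, and $\partial_uD\le1$, $|\partial_vD|\le1$. Thus $\|\cdot\|_W$ satisfies \eqref{shift}.

We claim that $u+|v|\le8ID$ on $\{u>0\}\setminus P_i$. Note that $\varrho/\varrho_i\le1-1/(2I)$. If $u>\varrho_i$, then $u\le2ID$ and $|v|\le D+u$. Otherwise $v^2>\varrho_iu\ge u^2$, and $D\ge|v|/(4I)$. The claim follows in both cases.

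The region $P_i$ contains the disc $\{u^2+v^2\le u/4\}$. Lemma \ref{growth} for this disc gives
\[
|f(u,v)|\le Cs^3e^{48s(u+|v|)}\|f\|_{L^2(P_i)}\qquad(u\ge0).
\]
Since $aD\ge50s(u+|v|)$ outside $P_i$, we obtain
\begin{equation}\label{W}
\|f\|_W^2\le Cs^6\int_{P_i}|f|^2\le Ch^{-10i-10}\|f\|_{(i)}^2\qquad(f\in V).
\end{equation}

\emph{Step 3: splitting.} Apply Lemma \ref{split} to $\|\cdot\|_W$ with
\[
p=10I^2,\qquad T_1=400pI\,s^{1/2}h^{-3/4},\qquad T_2=400pI\,s .
\]
The range of $s$ ensures that $T_1\ge T_2=pa$ and $\Sigma\subset\Delta/I$. In particular
\[
Q_i-\Sigma\subset Q_{i+1},\qquad Z_{i+1}+\Sigma\subset Z_i .
\]
The subspace $V^\circ$ has codimension at most $Cp^2k^{3/2}$. Let $G_\gamma f$ be the $W$-orthogonal projection of $H_\gamma f$ onto $V_\gamma$. Since $4^{-p}\le h^{20I}$, \eqref{W} gives, for small $h_0$,
\begin{equation}\label{tiny}
\sum_\gamma\|H_\gamma f-G_\gamma f\|_W^2\le\frac1{4s}\|f\|_{(i)}^2\qquad(f\in V^\circ).
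\end{equation}
We also have $\int_{Z_{i+1}}|H_\gamma f|^2\le\int_{Z_i}|f|^2$ and $\|G_\gamma f\|_W\le e^2\|f\|_W$. Together with \eqref{W} and \eqref{tiny}, these yield
\begin{equation}\label{G}
\|G_\gamma f\|_{(i+1)}^2\le(2+\tfrac12+Ch)\|f\|_{(i)}^2\le3\|f\|_{(i)}^2\qquad(f\in V^\circ).
\end{equation}

\emph{Step 4: summation.} Let $\varphi$ run over a $\|\cdot\|_{(i)}$-orthonormal basis of $V^\circ$. By \eqref{pars},
\[
\tr_i(V)\le Cp^2k^{3/2}+\sum_\gamma\sum_\varphi\int_{Q_{i+1}}|H_\gamma\varphi|^2 .
\]
Put $\Theta=(12C_1p^2)^2$. Call $\gamma$ \emph{heavy} if $\dim V_\gamma>s/\Theta$, and \emph{light} otherwise.

By \eqref{overlap} there are at most $C_1p^2\Theta$ heavy indices. For $x\in Q_{i+1}$ we have $x+\Sigma\subset Z_i$, so the functional $f\mapsto H_\gamma f(x)$ has norm at most $\|\chi\|_2$. Thus $\sum_\varphi|H_\gamma\varphi(x)|^2\le T_1T_2$. The heavy indices contribute at most
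\[
Cp^2\Theta\,h^{3/2}T_1T_2\le CI^Ck^{3/2}.
\]
By \eqref{tiny}, \eqref{G}, the induction hypothesis and \eqref{overlap}, the light indices contribute at most
\[
\tfrac12+6\sum_{\gamma\text{ light}}\tr_{i+1}(V_\gamma)
\le\tfrac12+6C_1p^2\Theta^{-1/2}C_*k^{3/2}=\tfrac12+\tfrac12C_*k^{3/2}.
\]
Altogether $\tr_i(V)\le(CI^C+C_*/2)k^{3/2}$, where $C$ does not depend on $C_*$. A sufficiently large $C_*$ of the stated form closes the induction.
\end{proof}

\section{The sampling scheme}\label{sec:scheme}

Put $\Lambda=\ln(es/\delta)$, and write $\pi_S=|S|/|K|$ for $S\subset K$.

\begin{lemma}\label{cells}
For $K$ and $\kappa$ as in Theorem \ref{main}, there are disjoint cells $S$ of positive area, parallelograms $Q_S$ with $S\subset Q_S\subset K$, and numbers $1\le\sigma_S\le C\Lambda^Cs^2$ such that:
\begin{enumerate}
\item[(a)] $\sum_S\sigma_S\le C\delta^{-1/2}\Lambda^C\kappa s$ and $\sum_S\pi_S/\sigma_S\le C/s$;
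\item[(b)] $K\setminus\bigcup S$ has area at most $\delta|K|/s$, and carries at most a fraction $\delta$ of $\int_K|f|^2$ for each $f\in\cT_{3s}$;
\item[(c)] $\sum_S\pi_S\|f\|_{A(Q_S)}^2/\sigma_S\le C\|f\|_K^2$ for each $f\in\cT_{3s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_*=c\delta/s^2$. Lemma \ref{wiener} with the norm of $L^2(Q)$ gives
\begin{equation}\label{easy}
|Q|\,\|f\|_{A(Q)}^2\le12s\int_{3Q}|f|^2\qquad(f\in\cT_{3s}),
\end{equation}
where $3Q$ is the concentric triple of $Q$.

\emph{The disc.} Cut $\{|\xi|\le1-2h_0\}$ into $O(1)$ cells, each lying in a square $Q$ with $3Q\subset B$. For these take $\sigma_S=s$ and use \eqref{easy}.

For each $h=h_0(31/32)^j\ge h_*$, $j\ge0$, cut the annulus $\frac{31}{16}h<1-|\xi|\le2h$ into $\lceil32\pi/\sqrt h\rceil$ equal sectors. Rotate a sector so that it is centered on the positive $\xi_1$-axis, and put $u=1-h-\xi_1$, $v=\xi_2$. The sector then lies in the box $Q_0$ of Section \ref{sec:rim}, which we take as $Q_S$. On $P_0+2\Delta$ one has $\xi_2^2\le1-\xi_1\le1$, so this set lies in $B$.

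If $\dim V\le3s$, Proposition \ref{trace} gives
\[
\tr_0(V)\le C\Lambda^C\min\{s,(s\sqrt h)^{3/2}\}\le C\Lambda^Cs^{4/3}\sqrt h ,
\]
where we used $\min\{x,y\}\le x^{1/3}y^{2/3}$. By Lemma \ref{wiener},
\[
|S|\,\|f\|_{A(Q_S)}^2\le C\Lambda^Cs^{4/3}\sqrt h\,\Big(\int_{Z_0+2\Delta}|f|^2+h\int_B|f|^2\Big).
\]
The tube $Z_0+2\Delta$ lies within polar angle $\sqrt h$ of the axis. So the tubes of one annulus have bounded overlap, and the brackets sum to at most $C\int_B|f|^2$ over its sectors. There are at most $C\Lambda$ annuli. Hence (c) holds with
\[
\sigma_S=C\Lambda^C(1+s^{4/3}\sqrt h).
\]
Each annulus has area at most $Ch$ and at most $C/\sqrt h$ sectors, which gives (a). The uncovered annulus has width at most $2h_*$, so (b) follows from \eqref{nik} on the radial segments $1/2\le|\xi|\le1$.

\emph{A polygon.} Triangulate $K$. Each triangle is the union of the three parallelograms spanned at its vertices by half-sides. Map each parallelogram affinely onto $[0,1]^2$. Cut $[h_*,1-h_*]$ into $O(\Lambda)$ intervals, shrinking geometrically toward the ends, whose triples lie in $[0,1]$ and have bounded overlap. Take their products as the $Q_S$, remove overlaps to obtain the cells, and put $\sigma_S=s$. Then (a) is clear, (b) follows from \eqref{nik}, and (c) follows from \eqref{easy}.
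\end{proof}

The scheme is as follows. Choose integers
\[
n_S\ge\frac n3\Big(\pi_S+\frac{\sigma_S}{\sum_{S'}\sigma_{S'}}\Big),\qquad\sum_Sn_S=n .
\]
This is possible because, by \eqref{count} and (a), there are at most $n/3$ cells. Draw $n_S$ independent uniform points from $S$, give each the weight $\pi_S/n_S\le3/n$, and measure by Scheme I or II. Write $\|g\|_w^2=\sum_lw_l|g(\xi_l)|^2$.

The probabilistic input is Theorem 1.1 of \cite{BDJR}. We apply it to the set $\{\|z\|_1\le\sqrt\sigma,\ \mathbb E|g_z|^2\le1\}$ and extend it by homogeneity.

\begin{proposition}[\cite{BDJR}]\label{bdjr}
Let $\psi_1,\dots,\psi_M$ be functions bounded by $1$ on a probability space, and put $g_z=\sum_qz_q\psi_q$. Let $\sigma\ge1$ and $\delta,\alpha\in(0,1)$. Let $x_1,\dots,x_n$ be independent samples, with
\[
n\ge C\delta^{-2}\sigma\big(\ln^2(2\sigma/\delta)\ln(eM)+\ln(2/\alpha)\big).
\]
Then with probability at least $1-\alpha$, for all $z\in\mathbb C^M$,
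\[
\Big|\frac1n\sum_l|g_z(x_l)|^2-\mathbb E|g_z|^2\Big|\le\delta\Big(\mathbb E|g_z|^2+\frac{\|z\|_1^2}\sigma\Big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Write $Q_S=x_S+L_S[0,1]^2$ with $L_S$ linear. Let $G$ be an integer of size $(Cms/\delta)^C$. For $x\in S$, choose $j(x)\in\{0,\dots,G\}^2$ nearest to $GL_S^{-1}(x-x_S)$, and put $[x]=x_S+L_Sj(x)/G$. On $S$ we use the $G^4$ functions
\[
e^{2\pi iq\cdot j(x)/G^2},\qquad q\in\{1,\dots,G^2\}^2 .
\]
A family $z=(z_S)$ of coefficient vectors defines a function $g_z$ on the cells, which we extend by zero. Put $\mathcal N(z)=\sum_S\pi_S\|z_S\|_1^2/\sigma_S$. By \eqref{count}, Proposition \ref{bdjr} and a union bound over the cells, with probability at least $1-\alpha$,
\begin{equation}\label{dict}
\big|\|g_z\|_w^2-\|g_z\|_K^2\big|\le\delta\big(\|g_z\|_K^2+\mathcal N(z)\big)\quad\text{for all }z .
\end{equation}

Fix any target, and put $\mathcal M^2=\|\nu\|_K^2+e_{2s}(\nu)^2/s$. We use Maurey's sampling argument. Keep the $2s$ largest atoms. Approximate the remainder by an unbiased average of $s$ independent atoms drawn from its normalized variation. The variance at each $\xi$ is at most $e_{2s}(\nu)^2/s$. Hence $\nu=\nu_0+\nu_1$, where
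\[
f_{\nu_0}\in\cT_{3s},\qquad\|\nu_0\|_K\le2\mathcal M,\qquad\|\nu_1\|_1\le2\sqrt s\,\mathcal M .
\]
By Lemma \ref{cells}, the uncovered set contributes at most $C\delta\mathcal M^2$ to $\|\nu\|_K^2$. The same lemma gives $f_\nu=\int e^{i\lambda\cdot x}d\mu_S(\lambda)$ on $Q_S$, with
\[
\sum_S\pi_S\|\mu_S\|_1^2/\sigma_S\le C\mathcal M^2 .
\]

Now $e^{i\lambda\cdot[x]}=e^{i\lambda\cdot x_S}e^{i\theta\cdot j(x)}$ for some $\theta=\theta(\lambda)\in[0,2\pi)^2$. Round $\theta$ to multiples of $2\pi/G^2$. This produces $z=z(\nu)$ with $\|z_S\|_1\le\|\mu_S\|_1$ and
\[
|f_\nu([x])-g_z(x)|\le C\|\mu_S\|_1/G\qquad(x\in S).
\]
It remains to compare $x$ with $[x]$. All frequencies of $\nu$ have length at most $C\sqrt m$, so $|\nabla f_{\nu_1}|\le C\sqrt{ms}\,\mathcal M$. On any parallelogram in $B$, mapped onto $[0,1]^2$, \eqref{nik} bounds $|\nabla f_{\nu_0}|$ by $(Cms)^C$ times the root mean square of $f_{\nu_0}$ there. Use the inscribed squares if $K=B$, and the three parallelograms of each triangle otherwise. For our choice of $G$ we obtain
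\begin{equation}\label{approx}
\sum_S\pi_S\sup_S|f_\nu-g_z|^2\le\delta^2\mathcal M^2,\qquad\mathcal N(z)\le C\mathcal M^2 .
\end{equation}
The first sum controls both the sampled error and the integrated error on the cells. So \eqref{dict} gives \eqref{rip} with $C\delta$ in place of $\delta$. Run the construction with $\delta/C$ to obtain \eqref{rip}.

Finally apply \eqref{rip} to $\hat\nu-\nu$. Since $\|f_{\hat\nu-\nu}\|_w^2\le12\ep^2/n$ and $e_{2s}(\hat\nu-\nu)\le e_s(\nu)+e_s(\hat\nu)$, \eqref{err} follows.
\end{proof}

\begin{remark}\label{convex}
The image can also be computed, to relative accuracy $O(\sqrt\delta)$, by a convex program of size polynomial in $n,m,s,1/\delta$. Let $\hat z$ minimize
\[
\sum_lw_l|Y_l-g_z(\xi_l)|^2+\delta\mathcal N(z).
\]
By \eqref{approx}, the objective is at most $C(\delta\mathcal M^2+\ep^2/n)$ at $z(\nu)$, and hence at $\hat z$. Applying \eqref{dict} to $\hat z-z(\nu)$ gives
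\[
\|g_{\hat z}-f_\nu\|_K\le C\sqrt\delta\,\Big(\|\nu\|_K+\frac{e_{2s}(\nu)}{\sqrt s}\Big)+\frac{C\ep}{\sqrt n}.
\]
\end{remark}

\section{Invisible clusters}\label{sec:cluster}

We construct a set of $s$ positions whose data contain a subspace of dimension about $s/\ln s$ concentrated on one small cap. In this section $u=1-\xi_1$ and $v=\xi_2$. Let $7\le N\le F$ be integers, with $F$ larger than an absolute constant. Put
\[
J=NF,\qquad b=NJ,\qquad b_j=b+jN\ \ (1\le j\le J),\qquad M=\lceil100JF\ln F\rceil .
\]

\begin{lemma}\label{comb}
Every neighborhood of $0$ in $\mathbb R^2$ contains a set of at most $2M$ frequencies whose exponentials span functions $f_{j,q}$, $1\le j\le J$, $1\le q\le F$, with
\[
\sup_B\Big|f_{j,q}-\frac{(-u)^q}{q!}e^{b_j(iv-u)}\Big|\le F^{-50J}.
\]
\end{lemma}

\begin{proof}
Let $\eta=4^{-M/F}\le F^{-100J}$. For complex $t$ define
\[
\zeta(t)=t+\eta\sum_{j=1}^J\Big(\frac1{t-b_j}+\frac1{b_j}\Big),\qquad
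\mathcal E(t)=e^{-u\zeta(t)+ivt}.
\]
Let $\mathcal E_p(u,v)$ be the Taylor coefficients of $\mathcal E$ at $t=0$.

\emph{Step 1: real frequencies.} The curve $z(t)=(i\zeta(t),t)\in\mathbb C^2$ has $z(0)=0$. Put $\lambda(t)=z(t)+\overline{z(t)}\in\mathbb R^2$. Near $t=0$, the function $e^{i\lambda(t)\cdot(u,v)}$ is $\mathcal E(t)$ times a power series in $\bar t$ with constant term $1$. Let $t_l=\rho e^{i\pi l/M}$. For $0\le p<M$,
\[
\frac1{2M}\sum_{l=1}^{2M}t_l^{-p}e^{i\lambda(t_l)\cdot(u,v)}\longrightarrow\mathcal E_p(u,v)\qquad(\rho\to0),
\]
uniformly on $B$. Indeed, the average keeps only the monomials $t^{p'}\bar t^{\,p''}$ with $p'-p''\equiv p\pmod{2M}$, and all of these except $t^p$ have degree greater than $p$. It therefore suffices to approximate within the span of $\mathcal E_0,\dots,\mathcal E_{M-1}$.

\emph{Step 2: residues.} Put
\[
r(t)=\eta^{-q}\Big(\frac{b_j}t\Big)^M(t-b_j)^{q-1}\prod_{l\ne j}\Big(\frac{t-b_l}{b_j-b_l}\Big)^{2F}.
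\]
The function $-\operatorname{Res}_{t=0}\mathcal E(t)r(t)$ lies in that span. It equals
\[
\frac1{2\pi i}\Big(\sum_{l=1}^J\oint_{|t-b_l|=\eta}-\oint_{|t|=32b}\Big)\mathcal E(t)r(t)\,dt .
\]
For $|t|\le32b$, each ratio in the product has modulus at most $34J\le F^3$, and $|t-b_j|\le F^4$. Thus the product of any of the polynomial factors of $r$ is at most $F^{10JF}\le e^{M/10}$.

On $|t|=32b$ we have $|b_j/t|\le1/16$ and $\eta^{-q}\le4^M$. Also $|\mathcal E|\le e^{98b}\le e^{M/10}$, because $b\le JF$. This circle contributes at most $32b\,4^{-M}e^{M/5}\le\eta$.

On the circle $t=b_l+\eta y$, $|y|=1$,
\[
\mathcal E(t)=e^{b_l(iv-u)}e^{-u/y}\big(1+O(J\eta)\big),
\]
which is bounded on $B$. For $l\ne j$ we have
\[
|r|\le\eta^{-F}\,2^M\,\eta^{2F}e^{M/10}=2^{-M}e^{M/10},
\]
so these circles together contribute at most $\eta$. For $l=j$ we have $r(t)\,dt=(1+O(M\eta))y^{q-1}dy$, and
\[
\frac1{2\pi i}\oint_{|y|=1}y^{q-1}e^{-u/y}dy=\frac{(-u)^q}{q!}.
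\]
The total error is $O(M\eta)$, which is less than $\frac12F^{-50J}$. Now take $\rho$ small in Step 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose
\[
N=\Big\lfloor\min\Big\{\tau^{-1/2},\Big(\frac s{202\ln s}\Big)^{1/3}\Big\}\Big\rfloor,\qquad
F=\Big\lfloor\Big(\frac s{202N\ln s}\Big)^{1/2}\Big\rfloor .
\]
For large $s$ we have $7\le N\le F$, $2M\le s$ and $F\ge c(s/\ln s)^{1/3}$.

Let $\mathcal C=B\cap\{u<7N^{-2}\ln F\}$. A uniformly random rotation of $\mathcal C$ contains a given point with probability at most $C\sqrt{\ln F}/N$. If the constant in the theorem is small enough, then $Cn\sqrt{\ln F}/N<NF^2=JF$. After a rotation, $\mathcal C$ therefore contains fewer than $JF$ sampling points.

Choose coefficients with $\max|c_{j,q}|=1$ such that $f=\sum c_{j,q}f_{j,q}$ vanishes at those points. By Lemma \ref{comb}, $f$ differs on $B$ by at most $F^{-7F}$ from
\[
g=\sum_jp_j(u)e^{b_j(iv-u)},\qquad p_j(u)=\sum_qc_{j,q}\frac{(-u)^q}{q!}.
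\]
On $B\setminus\mathcal C$ we have $|g|\le e^2JF^{-7F}$. Hence $|f(\xi_l)|\le F^{-6F}$ for every $l$.

On the other hand, the rectangle
\[
\mathcal R=\{20N^{-2}\le u\le40N^{-2},\ |v|\le\pi/N\}
\]
lies in $(1-N^{-2})B\subset(1-\tau)B$. On it the functions $e^{ib_jv}$ are orthogonal in $v$, and $e^{-b_ju}\ge e^{-80F}$. Some $p_j$ has a coefficient of modulus at least $1/F!$. Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree at most $F$ are bounded by $(CN^2)^F$ times its root mean square on $[20N^{-2},40N^{-2}]$. Since $N\le F$, it follows that $\|g\|_{L^2(\mathcal R)}\ge(c/F^3)^F$.

Consequently $\|f\|_{(1-\tau)B}\ge F^{-4F}$ for large $F$, and
\[
\max_l|f(\xi_l)|\le F^{-2F}\|f\|_{(1-\tau)B}\le e^{-s^{1/3}}\|f\|_{(1-\tau)B}.
\]
Multiplying $f$ by a plane wave moves the cluster into the prescribed open set without changing $|f|$.
\end{proof}

\section{Conclusion and discussion}\label{sec:con}

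Without the resolution condition \eqref{nyq}, replacing the complete Born data of $s$ planar point scatterers takes $s^{4/3}$ SISO measurements, up to logarithms. The excess over the lattice count comes from the rim of the Ewald disc, that is, from near back-scattering at the top frequency. At depth $h$ the rim has about $h^{-1/2}$ caps. For $h\ge s^{-2/3}$, a cluster can place nearly $s$ degrees of freedom in any one of them. Below that depth, Proposition \ref{trace} shows that the capacity of a cap falls faster than the number of caps grows.

We have not optimized the logarithms, and we do not improve the known counts on the matched lattice. The exact reconstruction in \eqref{err} requires a nonconvex fit, while the convex program of Remark \ref{convex} attains a prescribed relative accuracy. We leave open an efficient exact method with the optimal count, and the effect of multiple scattering on the exponent.

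\end{document}
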